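# Pruning Does Not Amplify the Additive Error of k-means‖: Tight Guarantees in Constant Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The `k-means‖` algorithm samples about $\ell$ points in each of $t$ rounds and then prunes them to $k$ centers with `k-means++`. Bachem, Lucic and Krause (2017) bounded its expected cost by $\mathcal O(\varepsilon\log k)$ times the variance of the data plus $\mathcal O(\log k)$ times the optimum, where $\varepsilon=(k/e\ell)^t$. We improve both terms for the unmodified algorithm: the first coefficient becomes $\mathcal O(\varepsilon)$ and the second becomes $\mathcal O(\log\min\{k,1/\varepsilon\})$. We then determine the additive coefficient asymptotically. When $k/t$ and $\ell t/k$ are large, it is $2\big((1+o(1))\,k/(e\ell t)\big)^t$, with or without pruning. Two hard instances show that this value, and the order of the multiplicative coefficient, cannot be improved.

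## 1. Introduction

Seeding with `k-means++` (Arthur & Vassilvitskii, 2007) takes $k$ dependent passes over the data, which is costly when the data are spread over many machines. The `k-means‖` algorithm of Bahmani et al. (2012) needs only a few. An *overseeding* phase collects many candidate centers per pass, and a *pruning* phase selects $k$ of them on one machine.

Bachem et al. (2017) showed that few passes suffice if one accepts an additive error proportional to the variance of the data, and that some additive error is unavoidable. Later analyses (Makarychev et al., 2020; Rozhoň, 2020) improved the bounds for overseeding. All of them treat pruning as a black box, which multiplies the entire error of the first phase by $\mathcal O(\log k)$. We analyze the two phases together and show that this loss in the additive term is an artifact of the analysis.

**Our contributions.** We prove a guarantee for the complete algorithm, valid for every $t$ and every $\ell\ge k$, whose additive term has no logarithmic factor. Its multiplicative term is logarithmic in the smaller of $k$ and the inverse additive error. In particular, for fixed $t$ and $\ell/k$, neither coefficient grows with $k$.

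We also identify the best possible additive coefficient, including its base and its leading constant. For every fixed $t$ it is $(2+o(1))(k/e\ell t)^t$ as $k$ and $\ell/k$ grow. Finally, we give matching lower bounds for both terms.

## 2. Background & related work

**k-Means clustering.** Let $\mathcal X$ be a finite multiset in $\mathbb R^d$. Copies of a point count as different elements. For $A\subseteq\mathcal X$ and a set of centers $C$, write $\phi_A(C)=\sum_{x\in A}\mathrm d(x,C)^2$. Let $\mathrm{Var}(A)$ be the cost of $A$ with a single center at its mean. We abbreviate $\mathrm{Var}=\mathrm{Var}(\mathcal X)$ and $\mathrm{OPT}=\min_{|C|\le k}\phi_{\mathcal X}(C)$. All constants hidden in $\mathcal O(\cdot)$ are absolute.

**k-means++ seeding.**

> **Algorithm 1** (`k-means++`). Given a weighted set, draw the first center with probability proportional to weight. Draw each of $k-1$ further centers with probability proportional to weight times squared distance to the current centers. Stop early if the cost is zero.

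A uniformly random $a\in A$ satisfies $\mathbb E[\phi_A(\{a\})]=2\,\mathrm{Var}(A)$. We use two further results, both from Makarychev et al. (2020).

**Fact 1** (their Lemma 4.1). *If $\phi_A(C)>0$ and $a\in A$ is drawn with probability $\mathrm d(a,C)^2/\phi_A(C)$, then $\mathbb E[\phi_A(C\cup\{a\})]\le5\,\mathrm{Var}(A)$.*

**Fact 2** (their Section 4 and Theorem 5.1). *Run `k-means++` for $k'+\Delta$ centers. The ratio of its expected cost to the optimal cost with $k'$ centers is at most $5(\ln k'+2)$ if $\Delta=0$, and at most $5\big(2+\frac1{2e}+\max\{0,\ln\frac{2k'}{\Delta}\}\big)$ if $\Delta\ge1$.*

**k-means‖ seeding.**

> **Algorithm 2** (overseeding). Draw $c_1$ uniformly from $\mathcal X$ and set $C_0=\{c_1\}$. In round $i=1,\dots,t$, sample every $x\in\mathcal X$ independently with probability $\min\{1,p_{x,i}\}$, where
> $$p_{x,i}=\ell\,\mathrm d(x,C_{i-1})^2/\phi_{\mathcal X}(C_{i-1}).$$
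> Add the sampled points to $C_{i-1}$ to form $C_i$. (If the cost is zero, set $p_{x,i}=0$.) Return $B=C_t$.

> **Algorithm 3** (`k-means‖`). Run Algorithm 2. Assign every $x\in\mathcal X$ to a nearest point $b_x\in B$, and weight each $b\in B$ by the number of points assigned to it. Return the output $C$ of Algorithm 1 on this weighted set.

For $\ell\ge k$, Lemma 4 and Theorem 1 of Bachem et al. (2017) state that

$$\mathbb E[\phi_{\mathcal X}(B)]\le2\Big(\frac k{e\ell}\Big)^t\mathrm{Var}+26\,\mathrm{OPT},\tag{1}$$

$$\mathbb E[\phi_{\mathcal X}(C)]\le\mathcal O\Big(\Big(\frac k{e\ell}\Big)^t\ln k\Big)\mathrm{Var}+\mathcal O(\ln k)\,\mathrm{OPT}.\tag{2}$$

For $t<k-1$ they also give an instance with $\mathrm{OPT}=0$ and expected cost at least $\frac14(4\ell t)^{-t}\,\mathrm{Var}$.

**Other related work.** Makarychev et al. (2020) lower the constant 26 in (1) to 8, with the same additive term, and also treat $\ell<k$. For $\ell=k$ and $\gamma=\mathrm{Var}/\mathrm{OPT}$, Rozhoň (2020) shows that overseeding reaches cost $\mathcal O(\mathrm{OPT})$ with high probability in $\mathcal O(\log\gamma/\log\log\gamma)$ rounds, and that this is tight. Decay of the form $t^{-\Omega(t)}$ is implicit in that work.

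Guarantees for `k-means++` with extra centers go back to Aggarwal et al. (2009) and Wei (2016), and were recently sharpened by Kaplan & Naori (2026). Reddy (2026) determines the exact ratio of `k-means++`, which is $2\ln k+\mathcal O(1)$. Inserting this ratio into the proof of (2) changes only the constants. One can remove the logarithms by pruning with a constant-factor approximation algorithm instead (Bahmani et al., 2012). Our subject is Algorithm 3 as it stands.

## 3. Intuition and key results

Throughout, we write

$$\varepsilon_*=\Big(\frac{k}{e\ell t}\Big)^t\qquad\text{and}\qquad M(\varepsilon)=1+\ln\min\{k,1/\varepsilon\}\quad\text{for }0<\varepsilon\le1 .$$

### 3.1. Solution quality of k-means‖

**Guarantees for Algorithm 3.** The first theorem strengthens (2) on its entire range of parameters.

**Theorem 1.** *Let $k,t\in\mathbb N$, $\ell>0$ and $\varepsilon\in(0,1]$. Suppose that*

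*(a) $\ell\ge k$ and $\varepsilon\ge\big(\frac k{e\ell}\big)^t$, or*

*(b) $\varepsilon\ge\big(\frac{2(k+t)}{\ell t}\big)^t$.*

*Then, on every data set, the output $C$ of Algorithm 3 satisfies*

$$\mathbb E[\phi_{\mathcal X}(C)]\le\mathcal O(\varepsilon)\,\mathrm{Var}+\mathcal O(M(\varepsilon))\,\mathrm{OPT}.$$

The second theorem gives the sharp additive coefficient.

**Theorem 2.** *For every $\delta\in(0,1)$ there is a $K$ such that, whenever $k\ge Kt$ and $\ell t\ge Kk$, the output $C$ of Algorithm 3 satisfies, on every data set,*

$$\mathbb E[\phi_{\mathcal X}(C)]\le2\Big(\frac{(1+\delta)k}{e\ell t}\Big)^t\mathrm{Var}+\mathcal O\Big(\frac{M(\varepsilon_*)}{\delta}\Big)\mathrm{OPT}.$$

**Why pruning does not amplify the additive error.** The additive error comes from optimal clusters that overseeding misses. Their points are assigned to sampled points elsewhere, so an outlier in $B$ may receive a large weight. The black-box analysis charges for this in full, and then multiplies by $\log k$.

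However, a missed cluster has no point in $B$, so its center is free for other uses. Suppose that $m$ clusters are missed. We spend half of the $m$ free centers on the points of $B$ that received the most displaced sampling mass. The displaced weight on any other point is then bounded in terms of its inverse sampling probability, so its expected cost can be charged to $\mathrm{OPT}$. The other half serve as extra centers in Fact 2 and reduce the ratio of `k-means++` to $\mathcal O(1+\log(k/m))$. If $m$ is too small for this to help, the missed clusters cost far less than the worst-case additive error, and we can afford the logarithm.

**Why the rate is $k/(e\ell t)$.** Each round multiplies the cost by about $1/\ell$ times the sampling mass of the clusters that survive it. A cluster of mass $\lambda$ survives with probability at most $e^{-\lambda}$, so it contributes at most $1/e$ in expectation. Bound (1) allows this contribution in every round. But when the cost falls quickly, a cluster that contributes once has a very large mass in the next round and is hit. The budget of $k/e$ is therefore shared among all $t$ rounds. This makes quantitative a trade-off observed by Rozhoň (2020): a round either settles many clusters or reduces the cost substantially.

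**Comparison to previous results.** Under condition (a), Theorem 1 saves a factor of order $\ln k$ in the additive term of (2). It also replaces the multiplicative $\ln k$ by $\min\{\ln k,\ t\ln(e\ell/k)\}$. Theorem 2 saves a further factor of about $t^t$, and neither it nor condition (b) requires $\ell\ge k$. We have not optimized the hidden constants.

### 3.2. Hard instances for k-means‖

The additive term of Theorem 2 is attained even when the optimum is zero.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a $K$ such that, whenever $k\ge Kt$ and $\ell t\ge Kk$, some data set has $\mathrm{OPT}=0$, $\mathrm{Var}>0$ and*

$$\mathbb E[\phi_{\mathcal X}(C)]\ge\mathbb E[\phi_{\mathcal X}(B)]\ge2\Big(\frac{(1-\delta)k}{e\ell t}\Big)^t\mathrm{Var}.$$

For fixed $t$, the upper and lower bounds of Bachem et al. (2017) on the additive coefficient differ by a factor of order $k^t\ln k$. Theorems 2 and 3 reduce this to $1+o(1)$ as $k$ and $\ell/k$ grow. The multiplicative term has the right order as well.

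**Theorem 4.** *Let $\ell\ge k$, $t\in\mathbb N$ and $\beta\ge\varepsilon_*$, and suppose that $R=\min\{k,1/\beta\}$ exceeds a sufficiently large absolute constant. If Algorithm 3 satisfies $\mathbb E[\phi_{\mathcal X}(C)]\le\beta\,\mathrm{Var}+\alpha\,\mathrm{OPT}$ on every data set, then $\alpha\ge\frac1{32}\ln R$.*

## 4. Theoretical analysis

The upper bounds take three steps. Lemmas 1 and 2 control the clusters that are hit and those that are missed. Lemmas 3 and 4 bound the cost of overseeding. Lemmas 5 and 6 bound the cost of pruning. We then prove the four theorems in order.

Fix $k$ optimal centers and partition $\mathcal X$ into their $k$ clusters, some of which may be empty. Let $r_x$ be the distance from $x$ to the nearest optimal center. Then $\sum_xr_x^2=\sum_A\mathrm{Var}(A)=\mathrm{OPT}$.

A cluster $A$ is *covered* after round $i$ if it contains an element of $C_i$. Write $\phi_i=\phi_{\mathcal X}(C_i)=H_i+U_i$, where $H_i$ and $U_i$ are the costs of the covered and uncovered clusters. Note that $\mathbb E[\phi_0]=2\,\mathrm{Var}$. Put

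$$\lambda_{A,i}=\sum_{x\in A}p_{x,i},\qquad\Lambda_{A,i}=\sum_{j\le i}\lambda_{A,j}.$$

Given the past, different clusters are hit independently in round $i$, and $A$ is missed with probability at most $e^{-\lambda_{A,i}}$.

Let $H$ be the sum, over all clusters that are ever covered, of the cost of the cluster right after it is first covered. Then $H_i\le H$ for all $i$. The next lemma adapts an argument of Makarychev et al. (2020) from Poisson sampling to Algorithm 2.

**Lemma 1.** $\mathbb E[H]\le10\,\mathrm{OPT}$.

*Proof.* It suffices to show that, conditioned on $A$ being first covered at time $i$, the expectation of $\phi_A(C_i)$ is at most $10\,\mathrm{Var}(A)$. For $i=0$ it equals $2\,\mathrm{Var}(A)$.

For $i\ge1$, condition on a past in which $A$ is uncovered and $\lambda=\lambda_{A,i}>0$. Generate the sample from $A$ in two stages. First, draw a Poisson($\lambda$) number of independent points with probabilities $p_{x,i}/\lambda$. This includes each $x$ independently with probability $1-e^{-p_{x,i}}$. Second, add each remaining $x$ independently with the probability $\pi_x$ that brings its total inclusion probability to $\min\{1,p_{x,i}\}$. Clearly $\pi_x\le p_{x,i}$.

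If the first stage is nonempty, Fact 1 applied to its first point bounds the expected cost by $5\,\mathrm{Var}(A)$. If it is empty, the expectation of $\phi_A(C_i)\mathbf 1[A\text{ is hit}]$ is at most
$$\sum_{x\in A}\pi_x\,\phi_A(C_{i-1}\cup\{x\})\le5\lambda\,\mathrm{Var}(A),$$
again by Fact 1. Hence

$$\mathbb E\big[\phi_A(C_i)\mathbf 1[A\text{ is hit}]\big]\le5(1-e^{-\lambda}+\lambda e^{-\lambda})\mathrm{Var}(A)\le10(1-e^{-\lambda})\mathrm{Var}(A).$$

The claim follows because $A$ is hit with probability at least $1-e^{-\lambda}$. □

**Lemma 2.** *Algorithm 2 can be realized together with independent standard exponential variables $\xi_A$, one per cluster and independent of $c_1$, such that $\Lambda_{A,i}\le\xi_A$ whenever $A$ is uncovered after round $i$.*

*Proof.* Let $\nu_{A,i}=-\sum_{x\in A}\ln(1-\min\{1,p_{x,i}\})\in[\lambda_{A,i},\infty]$. Declare an uncovered cluster $A$ to be hit in round $i$ if $\sum_{j\le i}\nu_{A,j}>\xi_A$. In that case, use fresh randomness to draw its sample conditioned on being nonempty. Samples from covered clusters also use fresh randomness.

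By induction and memorylessness, given $C_0,\dots,C_{i-1}$, the residuals $\xi_A-\sum_{j<i}\nu_{A,j}$ of the uncovered clusters are independent standard exponentials. These clusters are thus missed independently with the correct probabilities $e^{-\nu_{A,i}}$. □

We work with this realization and set $\Gamma=\sum_A\xi_A$. For every integer $j\ge0$, the AM–GM inequality gives

$$\mathbb E[\Gamma^j]=k(k+1)\cdots(k+j-1)\le(k+j/2)^j.\tag{3}$$

Define $y_{A,i}=\ell\,\phi_A(C_i)/\phi_{i-1}$ if $A$ is uncovered after round $i$ and $\phi_{i-1}>0$, and $y_{A,i}=0$ otherwise. Let $y_i=\sum_Ay_{A,i}$, so that $U_i=y_i\phi_{i-1}/\ell$. Since $y_{A,i}\le\lambda_{A,i}$, Lemma 2 yields

$$\sum_iy_{A,i}\le\xi_A\qquad\text{and}\qquad\sum_iy_i\le\Gamma.\tag{4}$$

**Lemma 3.** *Let $\theta>0$ and $0\le j\le t$. In every run, either $\phi_j\le(1+1/\theta)H$, or*

$$0<\phi_i\le(1+\theta)\frac{y_i}{\ell}\,\phi_{i-1}\quad\text{for all }1\le i\le j.\tag{5}$$

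*Consequently,*

$$\mathbb E[\phi_t]\le2\Big(\frac{3(k+t)}{2\ell t}\Big)^t\mathrm{Var}+30\,\mathrm{OPT}.\tag{6}$$

*Proof.* If $H_i\ge\theta U_i$ for some $1\le i\le j$, then $\phi_j\le\phi_i\le(1+1/\theta)H$. Otherwise $0<\phi_i\le(1+\theta)U_i$ for all these $i$, which is (5).

For (6), take $j=t$ and $\theta=1/2$. By (4) and AM–GM, $\prod_iy_i\le(\Gamma/t)^t$. Thus $\phi_t\le3H+\phi_0\,(3\Gamma/(2\ell t))^t$. Now use Lemma 1, (3) and the independence of $\Gamma$ and $\phi_0$. □

The next lemma recovers the factor $1/e$ in the base.

**Lemma 4.** *Let $\theta\in(0,1)$ and $K\ge50\,\theta^{-4}$. If $k\ge Kt$ and $\ell t\ge Kk$, then*

$$\mathbb E[\phi_t]\le2e^{95\theta t}\varepsilon_*\,\mathrm{Var}+\frac{20}\theta\,\mathrm{OPT}.$$

*Proof.* Condition on $c_1$ and put $s=et/k$, so that $s\le\theta/16$. Call round $i$ *fast* if $\phi_i\le\theta^2\phi_{i-1}$, and *slow* otherwise. For a cluster $A$, let $\tau_A$ be the first fast round with $y_{A,i}\ge\theta$, and let $W_A=y_{A,\tau_A}$. If there is no such round, set $\tau_A=\infty$ and $W_A=0$.

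*Step 1: a cluster contributes essentially once.* We claim that

$$\sum_{i\text{ fast}}y_{A,i}\le W_A+\theta+\theta^2\xi_A+\xi_A\mathbf 1[\xi_A\ge1/\theta].\tag{7}$$

Let $\sigma\in\{1,\dots,t\}$ be the last round after which $A$ is uncovered. If there is none, the left side is zero. For a fast round $i<\sigma$ we have $y_{A,i}\le\theta^2\lambda_{A,i+1}$, so these rounds contribute at most $\theta^2\Lambda_{A,\sigma}\le\theta^2\xi_A$ in total.

If $\sigma$ is fast, then $y_{A,\sigma}<\theta$, or $\tau_A=\sigma$, or $\tau_A<\sigma$. In the last case $\xi_A\ge\lambda_{A,\tau_A+1}\ge1/\theta$, and $y_{A,\sigma}\le\xi_A$ by (4). This proves (7).

*Step 2: that contribution averages about $1/e$.* Let $G=1+\frac{2s}{e(1-2s)}$. We claim that

$$\mathbb E\Big[\exp\Big(2s\sum_AW_A\Big)\Big]\le G^k\le\exp\Big(\frac{2t}{1-2s}\Big).\tag{8}$$

Call $A$ *active* after round $i$ if it is uncovered and $\tau_A>i$. Let $N_{A,i}$ equal $G$ if $A$ is active, $e^{2sW_A}$ if $\tau_A\le i$, and $1$ otherwise. This quantity is determined by $C_0,\dots,C_i$, and it stops changing once $A$ is inactive.

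Suppose that $A$ is active after round $i-1$, and let $\lambda=\lambda_{A,i}$. Then $N_{A,i}=1$ if $A$ is hit, and $N_{A,i}\le\max\{G,e^{2s\lambda}\}$ if it is missed. Given the past, these upper bounds are independent across clusters. Each has mean at most $1+e^{-\lambda}(\max\{G,e^{2s\lambda}\}-1)\le G$, because

$$e^{-\lambda}(e^{2s\lambda}-1)\le2s\lambda e^{-(1-2s)\lambda}\le G-1.$$

Therefore $\prod_AN_{A,i}$ is a supermartingale. Since $N_{A,0}\le G$ and $N_{A,t}\ge e^{2sW_A}$, we obtain (8).

*Step 3: slow rounds are rare.* Let $\mathcal E$ be the event that (5) holds with $j=t$. On $\mathcal E$, every slow round has $y_i>\theta^2\ell/2$. By (4), the number $q$ of slow rounds is then at most $2\Gamma/(\theta^2\ell)$. As $1/\ell\le s/K$ and $K\ge2\theta^{-3}\ln(1/\theta)$, this gives $\theta^{-q}\le e^{s\theta\Gamma}$.

Put $Y=\sum_{i\text{ fast}}y_i+\theta\sum_{i\text{ slow}}y_i$. By AM–GM and the inequality $u\le e^{u-1}$, applied to $u=eY/k$, we have on $\mathcal E$

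$$\prod_{i=1}^ty_i\le\theta^{-q}\Big(\frac Yt\Big)^t\le\Big(\frac k{et}\Big)^t\exp\big(s(Y+\theta\Gamma)-t\big).$$

By (4) and (7), $Y+\theta\Gamma\le\sum_A(W_A+g(\xi_A))$, where $g(u)=\theta+3\theta u+u\mathbf 1[u\ge1/\theta]$.

*Step 4: taking expectations.* We have $2s\,g(u)\le\frac18+\frac u2$ and $g(u)\le\theta(1+3u+u^2)$. Using $e^v\le1+ve^v$,

$$\mathbb E\big[e^{2sg(\xi_A)}\big]\le1+2s\theta e^{1/8}\int_0^\infty(1+3u+u^2)e^{-u/2}\,du\le1+68s\theta .$$

The Cauchy–Schwarz inequality, (8) and $sk=et$ now give

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_iy_i\Big]\le\Big(\frac k{et}\Big)^t\exp\Big(\frac t{1-2s}-t+34e\theta t\Big)\le\Big(\frac k{et}\Big)^te^{94\theta t}.$$

By Lemma 3, $\phi_t\le2H/\theta+\mathbf 1_{\mathcal E}\,\phi_0\,e^{\theta t}\ell^{-t}\prod_iy_i$. Averaging over $c_1$ and applying Lemma 1 completes the proof. □

We turn to pruning. Let $P=\sum_{x\in\mathcal X}\mathrm d(b_x,C)^2$ be the cost of $C$ on the weighted set. The triangle inequality gives, for every $a>0$,

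$$\phi_{\mathcal X}(C)\le(1+a)\phi_t+(1+1/a)P.\tag{9}$$

Let $\mathbb E'$ denote expectation over the pruning phase only. This phase is `k-means++` on the multiset $\{b_x:x\in\mathcal X\}$. For any set $S$ with $1\le|S|\le k$, which may depend on the overseeding phase, Fact 2 with $k'=|S|$ implies

$$\mathbb E'[P]\le5\Big(4+\ln\frac k{k-|S|+1}\Big)\sum_{x\in\mathcal X}\mathrm d(b_x,S)^2.\tag{10}$$

A first choice of $S$ replaces $\ln k$ by $M(\varepsilon)$, but still multiplies all of $\phi_t$ by it.

**Lemma 5.** *Let $\varepsilon\in(0,1]$ and $M=M(\varepsilon)$. For every outcome of the overseeding phase,*

$$\mathbb E'[P]\le\mathcal O(M)(\phi_t+\mathrm{OPT})+\mathcal O(\varepsilon/M)\,\mathrm{Var}.$$

*Proof.* Let $j=\max\{1,\lfloor\varepsilon^2k\rfloor\}$ and let $\mu$ be the mean of $\mathcal X$. If $j=1$, let $S$ be the optimal centers. Otherwise, take the $j$ clusters with the smallest values $\phi_A(\{\mu\})$ and replace their optimal centers by the single center $\mu$.

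In both cases $|S|\le k-j+1$ and $\phi_{\mathcal X}(S)\le\mathrm{OPT}+\varepsilon^2\,\mathrm{Var}$. Since $k/j\le\min\{k,2/\varepsilon^2\}$, the factor in (10) is $\mathcal O(M)$. Moreover, $\sum_x\mathrm d(b_x,S)^2\le2\phi_t+2\phi_{\mathcal X}(S)$. Finally, $M\varepsilon^2=\mathcal O(\varepsilon/M)$ because $\varepsilon(1+\ln(1/\varepsilon))^2$ is bounded. □

The next lemma is the central step. Its bound contains no term $\phi_t$, and its additive term is smaller than $\varepsilon\,\mathrm{Var}$ by a factor of order $M$.

**Lemma 6.** *Let $\varepsilon_*\le\varepsilon\le1$ and $M=M(\varepsilon)$. If $t^4\le M$, then*

$$\mathbb E[P]\le\mathcal O(M)\,\mathrm{OPT}+\mathcal O(\varepsilon/M)\,\mathrm{Var}.$$

*Proof.* Set $L=3t\ln(4et)+6\ln M$. The assumption $t^4\le M$ implies $tL^2=\mathcal O(M)$, and also $t\le M\le k$.

Call a cluster *light* if it is uncovered after round $t$ and $\Lambda_{A,t}\le L$. Let $m$ be the number of light clusters and $\mathcal X'$ their union. Define

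$$Q=kLe^{-L}+\sum_A\xi_A\mathbf 1[\xi_A>L],\qquad U^*=\phi_{t-1}\min\{1,Q/\ell\}.$$

A cluster that is uncovered after round $t$ has cost
$$\phi_A(B)\le\phi_A(C_{t-1})\le\Lambda_{A,t}\,\phi_{t-1}/\ell .$$
If it is not light, then $L<\Lambda_{A,t}\le\xi_A$. Hence

$$\phi_{\mathcal X\setminus\mathcal X'}(B)\le H+U^*\ \text{ always},\qquad\phi_t\le H+U^*\ \text{ if }m\le ke^{-L}.\tag{11}$$

*Step 1: $U^*$ is small.* Lemma 3 with $\theta=1$ and $j=t-1$, together with $y_i\le\Gamma$, gives

$$U^*\le2H+\phi_0\,(2\Gamma/\ell)^{t-1}\,Q/\ell .$$

We have $\mathbb E[\xi_A^2\mathbf 1[\xi_A>L]]=(L^2+2L+2)e^{-L}$, so Minkowski's inequality yields $\mathbb E[Q^2]^{1/2}=\mathcal O(ke^{-L/3})$. By (3) and $t\le k$, $\mathbb E[\Gamma^{2t-2}]^{1/2}\le(2k)^{t-1}$. The variables $\Gamma$ and $Q$ are independent of $\phi_0$. By Cauchy–Schwarz and Lemma 1,

$$\mathbb E[U^*]\le20\,\mathrm{OPT}+\mathcal O\big(e^{-L/3}(4k/\ell)^t\big)\mathrm{Var}\le20\,\mathrm{OPT}+\mathcal O(\varepsilon/M^2)\,\mathrm{Var}.\tag{12}$$

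The last step uses $(4k/\ell)^t=(4et)^t\varepsilon_*$ and $e^{-L/3}=(4et)^{-t}M^{-2}$.

*Step 2: few light clusters.* If $m\le ke^{-L}$, then Lemma 5 and (11) give

$$\mathbb E'[P]\le\mathcal O(M)(H+U^*+\mathrm{OPT})+\mathcal O(\varepsilon/M)\,\mathrm{Var}.\tag{13}$$

*Step 3: many light clusters.* Suppose that $m>ke^{-L}$. For $b\in B$, let $V_b=\{x\in\mathcal X':b_x=b\}$, and define the *load* of $b$ as $\sum_{x\in V_b}\sum_{i\le t}p_{x,i}$. The loads sum to at most $mL$. The set $F$ of points with load above $2L$ therefore has $|F|<m/2$.

Let $S$ consist of $F$, the point $c_1$, and the optimal centers of all covered clusters. Then

$$|S|\le(\lceil m/2\rceil-1)+1+(k-m)=k-\lfloor m/2\rfloor .$$

Thus $k-|S|+1\ge m/2>ke^{-L}/2$, and the factor in (10) is $\mathcal O(L)$.

It remains to bound the cost of $S$ on the weighted set. Every $b\in B$ lies in a covered cluster, so $\mathrm d(b,S)\le r_b$. For $x\notin\mathcal X'$ we use $r_{b_x}\le r_x+\mathrm d(x,B)$ and (11) to get

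$$\sum_{x\notin\mathcal X'}\mathrm d(b_x,S)^2\le2(\mathrm{OPT}+H+U^*).$$

Points of $\mathcal X'$ assigned to $F\cup\{c_1\}$ contribute nothing. Any other $b\in B$ was sampled in a unique round $i$, and $p_{b,i}>0$. For $x\in V_b$ we have $\|x-b\|=\mathrm d(x,B)\le\mathrm d(x,C_{i-1})$. Hence $\mathrm d(b,C_{i-1})\le2\,\mathrm d(x,C_{i-1})$, that is, $p_{b,i}\le4p_{x,i}$. The load of $b$ is at most $2L$, so summing over $V_b$ gives $|V_b|\,p_{b,i}\le8L$. Consequently,

$$\sum_{x\in\mathcal X'}\mathrm d(b_x,S)^2\le8LZ,\qquad\text{where}\quad Z=\sum_{i=1}^t\ \sum_{b\text{ sampled in round }i}\frac{r_b^2}{p_{b,i}} .$$

By (10),

$$\mathbb E'[P]\le\mathcal O(L)(H+U^*+\mathrm{OPT})+\mathcal O(L^2)\,Z.\tag{14}$$

*Step 4: taking expectations.* In every run, $\mathbb E'[P]$ is at most the sum of the right sides of (13) and (14). Given the past, $b$ is sampled in round $i$ with probability at most $p_{b,i}$, so $\mathbb E[Z]\le t\sum_{x\in\mathcal X}r_x^2=t\,\mathrm{OPT}$. The lemma follows from Lemma 1, (12) and $L\le tL^2=\mathcal O(M)$. □

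Lemma 6 handles few rounds. For many rounds, a slight increase in the base of the additive term absorbs the factor $M$.

**Proof of Theorem 1.** Let $M=M(\varepsilon)$. Either hypothesis implies $\varepsilon\ge\varepsilon_*$. By (1) or (6), either also implies $\mathbb E[\phi_t]\le2\varepsilon\,\mathrm{Var}+30\,\mathrm{OPT}$. We use (9) with $a=1$.

If $t^4\le M$, the theorem follows from Lemma 6. If $M\le11^4$, it follows from Lemma 5.

In the remaining case $11^4<M<t^4$, so both $t$ and $k$ exceed $11$. Then

$$\frac{2(k+t)}{\ell t}=\frac{2k}\ell\Big(\frac1t+\frac1k\Big)\le\frac{4k}{11\ell}\le\frac k{e\ell},$$

so (a) implies (b). Under (b), inequality (6) gives $\mathbb E[\phi_t]\le2(3/4)^t\varepsilon\,\mathrm{Var}+30\,\mathrm{OPT}$. Since $M(3/4)^t\le t^4(3/4)^t=\mathcal O(1)$, Lemma 5 completes the proof. □

**Proof of Theorem 2.** Let $M=M(\varepsilon_*)$. The hypotheses imply $M\ge\ln K$. For large $K$, Lemma 4 with $\theta=\delta/500$ gives

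$$\mathbb E[\phi_t]\le2(1+\delta/4)^t\varepsilon_*\,\mathrm{Var}+\mathcal O(1/\delta)\,\mathrm{OPT}.$$

If $t^4\le M$, apply Lemma 6 and (9) with $a=\delta/4$. The coefficient of $\mathrm{OPT}$ is $\mathcal O(M/\delta)$, and the coefficient of $\varepsilon_*\mathrm{Var}$ is

$$2(1+\delta/4)^{t+1}+\mathcal O\big(1/(\delta M)\big).$$

We have $(1+\delta/4)^{t+1}\le(1+9\delta/16)^t\le(1+\delta)^t-7\delta/16$. So this coefficient is at most $2(1+\delta)^t$ once $K$ is large in terms of $\delta$.

If $t^4>M$, apply Lemma 5 and (9) with $a=1$. The coefficient of $\mathrm{OPT}$ is again $\mathcal O(M/\delta)$, and that of $\varepsilon_*\mathrm{Var}$ is $\mathcal O(t^4)(1+\delta/4)^t$. Since $t>(\ln K)^{1/4}$, this too is at most $2(1+\delta)^t$ for large $K$. □

**Proof of Theorem 3.** As in the instances of Bachem et al. (2017) and Rozhoň (2020), we use levels of geometrically decreasing cost. We tune them so that each cluster of level $i$ has sampling mass about one in round $i$.

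Let
$$\gamma=\delta/7,\qquad g=\lceil1/\gamma\rceil,\qquad h=\lfloor(k-g-1)/t\rfloor,\qquad\rho=(1-\gamma)\frac h{e\ell}.$$
For large $K$ we have $h\ge(1-\gamma)k/t\ge(1-\gamma)K$ and $\rho\le h/\ell\le1/K$. For a large integer $N$, put $\Phi_i=gN\rho^i$.

Take a regular simplex with unit edges and $g+1+th\le k$ vertices. Level $0$ consists of $g+1$ vertices with $N$ copies each. For $1\le i\le t$, level $i$ consists of $h$ vertices with $w_i=\lceil\Phi_{i-1}/\ell\rceil$ copies each. Then $\mathrm{OPT}=0$. For large $K$ and $N$, the number of points satisfies

$$n\le(1+\gamma+2h/\ell)\Phi_0+th\le(1+2\gamma)\Phi_0 .$$

Also $0<\mathrm{Var}=\frac1{2n}\sum_{x,x'}\|x-x'\|^2\le n/2$. With probability at least $1/(1+2\gamma)$, the first center lies in level $0$, and then $\phi_0\ge\Phi_0$.

Realize the algorithm with independent uniform variables $u_{x,j}\in[0,1]$, sampling $x$ in round $j$ when $u_{x,j}<p_{x,j}$. Call a vertex of level $i\ge1$ *safe* if $u_{x,j}\ge\ell/\Phi_{j-1}$ for all its copies $x$ and all $j\le i$. These events are independent of each other and of $c_1$. As $N\to\infty$, the probability of being safe is

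$$\prod_{j\le i}\Big(1-\frac\ell{\Phi_{j-1}}\Big)^{w_i}\longrightarrow\exp\Big(-\sum_{j\le i}\rho^{i-j}\Big)\ge e^{-1/(1-\rho)},$$

which exceeds $(1-\gamma/2)/e$ for large $K$. By Chebyshev's inequality, for large $K$ and $N$, each level has at least $(1-\gamma)h/e$ safe vertices with probability at least $1-\gamma$.

Suppose that this holds for all $t$ levels and that $c_1$ lies in level $0$. We show by induction that $\phi_i\ge\Phi_i$. If $\phi_j\ge\Phi_j$ for all $j<i$, then $p_{x,j}\le\ell/\Phi_{j-1}$ for all $j\le i$. So no safe vertex of level $i$ has a center after round $i$, and $\phi_i\ge(1-\gamma)(h/e)w_i\ge\Phi_i$. Therefore

$$\mathbb E[\phi_t]\ge\frac{(1-\gamma)^t\rho^t\,\Phi_0}{1+2\gamma}\ge\frac{2(1-\gamma)^{3t}}{(1+2\gamma)^2}\,\varepsilon_*\mathrm{Var}\ge2(1-\gamma)^{7t}\varepsilon_*\mathrm{Var}\ge2(1-\delta)^t\varepsilon_*\mathrm{Var}.$$

Since $C\subseteq B$, the bound also holds for $C$. □

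**Proof of Theorem 4.** We make `k-means++` waste centers on cheap points, as in the lower bounds of Arthur & Vassilvitskii (2007) and Makarychev et al. (2020). We arrange that overseeding passes the instance on unchanged.

Let $\lambda=\frac12\ln R$, $h=\lfloor(k-1)/\sqrt R\rfloor$ and $D=h/\lambda$. For large $R$ we have $h\ge k/(2\sqrt R)\ge\sqrt R/2$. The data set consists of $N$ copies of the origin and $k-1+h$ mutually orthogonal vectors: $k-1$ *long* ones of squared length $1$, and $h$ *short* ones of squared length $1/\lambda$. Then $\mathrm{OPT}\le D$ and $\mathrm{Var}\le k-1+D\le2k$. Once the origin is a center, every vector not yet chosen costs exactly its squared length.

Suppose that $c_1$ is at the origin. We claim that $B$ contains all the vectors with probability at least $1/2$.

- If $t=1$, then $\beta\ge\varepsilon_*$ gives $\ell/k\ge R/e\ge2\lambda$. Every vector has $p_{x,1}\ge\ell/(2k\lambda)\ge1$.
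- If $t\ge2$, each long vector is missed in round 1 with probability at most $\max\{0,1-k/(k-1+D)\}\le D/k$. By Markov's inequality, $\phi_1\le3D$ with probability at least $1/2$. In that case every remaining vector has $p_{x,2}\ge k/(3h)\ge1$.

On this event the weighted set is $\mathcal X$ itself. Suppose that pruning also starts at the origin. It then draws $k-1$ vectors without replacement, proportionally to squared length. Equivalently, each vector has an independent exponential clock whose rate is its squared length, and the first $k-1$ to ring are chosen. The number of long vectors left out equals the number of short vectors chosen.

At time $\lambda$, the number of long clocks that have not rung is binomial with mean at least $h$. The number of short clocks that have rung is binomial with mean $(1-1/e)h$. For large $R$, Chebyshev's inequality shows that with probability at least $1/2$ both numbers are at least $h/2$. Then at least $h/2$ long vectors are left out, whether the selection ends before or after time $\lambda$. So the cost is at least $h/2$.

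As $N\to\infty$, each of the two starts is at the origin with probability tending to one. The assumed guarantee therefore implies

$$h/8\le2\beta k+\alpha h/\lambda .$$

For large $R$ we have $2\beta k\le2k/R\le4h/\sqrt R\le h/16$. Hence $\alpha\ge\lambda/16=\frac1{32}\ln R$. □

## References

Aggarwal, A., Deshpande, A., and Kannan, R. Adaptive sampling for k-means clustering. In *APPROX-RANDOM*, pp. 15–28, 2009.

Arthur, D. and Vassilvitskii, S. k-means++: The advantages of careful seeding. In *SODA*, pp. 1027–1035, 2007.

Bachem, O., Lucic, M., and Krause, A. Distributed and provably good seedings for k-means in constant rounds. In *ICML*, PMLR 70, 2017.

Bahmani, B., Moseley, B., Vattani, A., Kumar, R., and Vassilvitskii, S. Scalable k-means++. *Proceedings of the VLDB Endowment*, 5(7):622–633, 2012.

Kaplan, H. and Naori, D. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.

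Makarychev, K., Reddy, A., and Shan, L. Improved guarantees for k-means++ and k-means++ parallel. In *NeurIPS*, 2020. arXiv:2010.14487.

Reddy, A. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

Rozhoň, V. Simple and sharp analysis of k-means‖. In *ICML*, PMLR 119, 2020. arXiv:2003.02518.

Wei, D. A constant-factor bi-criteria approximation guarantee for k-means++. In *NIPS*, pp. 604–612, 2016.
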